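# Counting the Rollouts Needed for Robust Policy Evaluation under R-τ-Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

The R-τ-contamination uncertainty set makes robust reinforcement learning (RL) fully sample-based, but its cost on large state spaces has remained unclear. We study the minimax number $N(\varepsilon)$ of rollouts needed to estimate the normalized robust value of a fixed policy to accuracy $\varepsilon$, over arbitrary state spaces, with a simulator that can be restarted anywhere. Let $\kappa=1-2\tau$ and $H=1+\gamma R/(1-\gamma)$. Suppose that $\kappa=H^{-u}$ with $u>1/2$, and that $\varepsilon$ is a fixed inverse power of $H$ but not an integer power of $\kappa\sqrt H$. We prove that, as $H\to\infty$,

$$N(\varepsilon)=\varepsilon^{-2}\max\{1,\kappa H\}^{2k}\,H^{o(1)},\qquad k=\left\lfloor\frac{\log\varepsilon}{\log(\kappa\sqrt H)}\right\rfloor .$$

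Thus robustness is essentially free for $\kappa\le 1/H$, and beyond that point the cost climbs a staircase. The upper bound comes from a multilevel estimator that uses no table, function class or adversary. The lower bound covers all adaptive algorithms and extends to $\chi^2$ and KL balls. For fixed $\tau\in(0,1/2)$ and $R>0$, we further show that the exponent of $1/\varepsilon$ is finite and of order $R/(1-\gamma)$ as $\gamma\to1$.

## 1 Introduction

An RL agent is usually trained and tested in a simulator before it meets the real system. Testing it against the simulator's own dynamics is easy: about $\varepsilon^{-2}$ rollouts give its normalized value to accuracy $\varepsilon$, however large the state space is. Because of the sim-to-real gap, the more relevant quantity is the robust value, the return under the worst transition kernel in an uncertainty set (Iyengar, 2005).

To make this quantity accessible from samples, Ma et al. introduced the R-τ-contamination uncertainty set and Deep Robust Asymmetrical Q-Learning (DRASQL). Their worst case is an expectile, so it can be learned with an asymmetrical penalty, as in Mihatsch & Neuneier (2002) and Clavier et al. (2024). The purpose is to avoid adversarial training and worst kernel estimation on large state spaces. However, their convergence guarantee is tabular and asymptotic.

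Other guarantees for robust RL typically depend on the number of states (Shi et al., 2023) or on the quality of a function class (Mandal et al., 2025). Robust sparse sampling (Shazman et al., 2025) avoids both, but its cost is superpolynomial in $1/\varepsilon$. This leaves a basic question: when is a robust value as cheap to obtain from a simulator as a non-robust one, and what does it cost otherwise?

We find that the answer is governed by two numbers. The robust value is a non-robust value plus a sequence of corrections. Each correction is smaller than the previous one by a factor $\kappa\sqrt H$, and each amplifies sampling noise by a factor $\kappa H$. Our estimator pays this price once for every correction that exceeds $\varepsilon$. The main part of the work shows that every algorithm must pay it.

Our contributions, all for the evaluation of a fixed policy, are the following.

- For $\kappa\sqrt H<1/4$, we prove non-asymptotic upper and lower bounds on $N(\varepsilon)$. They give the formula in the abstract in the regime stated there. As $\kappa^2H\to0$ with $H\ge4$, they identify the exponent of $1/\varepsilon$ as $(1+o(1))\max\{2,\,2\log H/\log(1/(\kappa^2H))\}$.
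- We show that no algorithm is polynomial in both $H$ and $1/\varepsilon$ when $\kappa\sqrt H$ is a small constant. This impossibility also holds for the standard $\chi^2$ ball of radius $1-\gamma$.
- For $\kappa\sqrt H\ge1$ and $\tau$ bounded away from $0$, we show that the exponent is of order $\kappa^2H$, up to a factor $\log(2/\kappa)$.

## 2 Preliminary

### 2.1 Robust Markov Decision Process

Let $\mathcal S$ and $\mathcal A$ be measurable state and action spaces, $r:\mathcal S\times\mathcal A\to[0,1]$ a reward, $\gamma\in(0,1)$ a discount factor, and $\pi$ a fixed policy. The simulator has a nominal kernel $P$ and a contaminated kernel $\widetilde p$. For $R\in(0,1]$ and $\tau\in(0,1/2)$, the R-τ-contamination uncertainty set of Ma et al. is

$$\mathcal P_{s,a}=\{(1-R)P_{s,a}+Rq: q\in\mathcal Q_{s,a}\},\qquad \mathcal Q_{s,a}=\left\{q\ll\widetilde p_{s,a}:\frac{\operatorname{esssup}dq/d\widetilde p_{s,a}}{\operatorname{essinf}dq/d\widetilde p_{s,a}}\le\frac{1-\tau}{\tau}\right\}.$$

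The smallest mean of a bounded variable $Y$ over $\mathcal Q_{s,a}$ is its $\tau$-expectile under $\widetilde p_{s,a}$ (Bellini et al., 2014). With $\kappa=1-2\tau$, the expectile is the unique solution of

$$e_\tau(Y)=\mathbb EY-\kappa\,\mathbb E|Y-e_\tau(Y)|.\tag{1}$$

We multiply values by $1-\gamma$ so that they lie in $[0,1]$. The robust value $V$ and the asymmetrical Q-function $\widetilde Q$ are the unique bounded solution of

$$V(s)=\mathbb E_{a\sim\pi(\cdot|s)}\big[(1-\gamma)r(s,a)+\gamma(1-R)\mathbb E_{P_{s,a}}V+\gamma R\,\widetilde Q(s,a)\big],\qquad \widetilde Q(s,a)=e_\tau(V;\widetilde p_{s,a}).\tag{2}$$

Throughout, we write

$$\beta=\frac{\gamma R}{1-\gamma+\gamma R},\qquad H=\frac1{1-\beta}=1+\frac{\gamma R}{1-\gamma},\qquad\lambda=\kappa\sqrt H .$$

For $R=1$, $H$ is the usual effective horizon.

### 2.2 Rollout Complexity

A *rollout* starts at any state or state-action pair chosen by the algorithm. It runs for any finite number of steps, using $P$ or $\widetilde p$ at each step as the algorithm wishes, and reveals the states and rewards that it visits.

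**Definition 2.1 (Rollout Complexity).** *For given $(\gamma,R,\tau)$, $N(\varepsilon)$ is the least $n$ for which some randomized adaptive algorithm, on every instance and initial state $s_0$, uses at most $n$ rollouts and estimates $V(s_0)$ within $\varepsilon$ with probability at least $2/3$.*

We write $\Xi$ for any limit point of $\log N(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$, and call it the *exponent*. Our bounds on $\Xi$ hold for all limit points. Non-robust evaluation has exponent $2$.

## 3 Methodology

We first express the robust value as a penalized return and use this to build an estimator. We then give the matching lower bound, treat large uncertainty sets, and compare with related methods.

### 3.1 Asymmetrical Penalty along a Rollout

Call both states $s$ and pairs $x=(s,a)$ *nodes*, and regard $U^*=(V,\widetilde Q)$ as one function on nodes. A *standard rollout* moves as follows.

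- At a state $s$, draw $a\sim\pi(\cdot|s)$. With probability $1-\gamma$, stop with payoff $G=r(s,a)$. With probability $\gamma(1-R)$, move to a state drawn from $P_{s,a}$. With probability $\gamma R$, move to the pair $(s,a)$.
- At a pair $x$, move to $s'\sim\widetilde p_x$. We call $\omega=(x,s')$ a *contaminated transition*.

A standard rollout uses $O(1/(1-\gamma))$ simulator steps on average. Let $\omega_t=(x_t,s_t)$, $t=1,\dots,M$, be its contaminated transitions. From every state, the probability of a further contaminated transition is $\beta$. In particular, $\mathbb E_zM\le H$ for every starting node $z$. Define

$$U^\circ(z)=\mathbb E_zG,\qquad \nabla F(x,s')=F(s')-F(x),\qquad \mathcal Gh(z)=\mathbb E_z\sum_{t=1}^Mh(\omega_t).$$

Here $U^\circ$ is the non-robust value under the mixed kernel $(1-R)P+R\widetilde p$.

**Proposition 3.1.** *For every bounded $h$,*

$$U^*=U^\circ-\kappa\,\mathcal G|\nabla U^*|,\qquad \mathcal Gh(z)=H\,\mathbb E_z\big[h(\omega_M)\mathbf 1\{M\ge1\}\big].\tag{3}$$

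*Proof.* By (2), the value of $U^*$ at a state is the mean of its next value, taken to be $G$ if the rollout stops. By (1), at a pair we have $U^*(x)=\mathbb E[U^*(s')-\kappa|\nabla U^*(x,s')|]$. Iterating until the rollout stops gives the first identity. Given the rollout up to $\omega_t$, the event $M=t$ has probability $1-\beta=1/H$. Summing over $t$ gives the second. ∎

For a possibly random function $h$ of a contaminated transition, let

$$\|h\|^2=\sup_z\ \mathcal G(\mathbb Eh^2)(z),$$

where $\mathbb E$ averages over the randomness of $h$. This is a supremum of $L^2$ norms, so it satisfies the triangle inequality.

**Proposition 3.2.** *For bounded deterministic $h$, we have $\|\mathcal Gh\|_\infty\le\sqrt H\|h\|$ and $\|\nabla\mathcal Gh\|\le\sqrt H\|h\|$. If $\lambda<1$, then $\|\nabla U^*\|\le1/(1-\lambda)$.*

*Proof.* The first bound is the Cauchy–Schwarz inequality. For the second, let $F=\mathcal Gh$. Since $F(x)=\mathbb E[h(x,s')+F(s')]$,

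$$\mathbb E\,\nabla F(x,s')^2=\mathbb EF(s')^2-F(x)^2+2F(x)\,\mathbb Eh(x,s').$$

At a state, $F(s)=\mathbb E_s[F(x_1)\mathbf 1\{M\ge1\}]$, so $F(s)^2\le\beta\,\mathbb E_s[F(x_1)^2\mathbf 1\{M\ge1\}]$. Hence $\mathbb E_z\sum_tF(s_t)^2\le\beta\,\mathbb E_z\sum_tF(x_t)^2$, and

$$\mathbb E_z\sum_t\nabla F(\omega_t)^2\le\mathbb E_z\sum_t\Big(2F(x_t)h(\omega_t)-\frac{F(x_t)^2}{H}\Big)\le H\,\mathbb E_z\sum_th(\omega_t)^2 .$$

Finally, $U^\circ$ is a $[0,1]$-valued martingale along the rollout, so $\|\nabla U^\circ\|\le1$. By (3), $\|\nabla U^*\|\le1+\lambda\|\nabla U^*\|$, and this norm is finite. ∎

### 3.2 Multilevel Asymmetrical Evaluation

When $\lambda<1$, Proposition 3.2 shows that (3) contracts errors in the temporal difference $\nabla U^*$ by the factor $\lambda$. Algorithm 1 therefore estimates the penalty from coarser temporal differences, using many cheap estimates and few accurate ones. All its rollouts are standard, and every call uses fresh randomness.

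**Algorithm 1** Multilevel Asymmetrical Evaluation

```
Input: s_0, accuracy ε, numbers θ, ζ in (0,1) and an integer d ≥ 1
       with λ θ^(-d) + ζ ≤ 1.   Write ε_j = θ^j / (1 - λ).

function VALUE_j(z, σ)
    Y ← mean payoff of ⌈1/σ²⌉ rollouts from z
    for i = 1, ..., j - d do                       (empty if j ≤ d)
        m_i ← ⌈16 (j - d - i + 1)² (ε_{i+d-1} / σ)²⌉
        repeat m_i times
            run a rollout from z
            if M ≥ 1 then
                Y ← Y - (κH / m_i) (|TD_i(ω_M)| - |TD_{i-1}(ω_M)|)
    return Y

function TD_j(x, s')
    if j = 0 then return 0
    σ_j ← ζ ε_j / (2 √H)
    return VALUE_j(s', σ_j) - VALUE_j(x, σ_j)

Output: VALUE_j(s_0, ε_j) for the least j with ε_j ≤ ε/3
```

**Theorem 3.3 (Upper Bound).** *For every $\delta\in(0,1)$ there is $C_\delta\ge1$ such that, whenever $\lambda<1/4$ and $\varepsilon\in(0,1)$,*

$$N(\varepsilon)\le4\,(8/\varepsilon)^{2+\delta}\big(C_\delta\max\{1,\kappa H\}^2\big)^{k},\qquad k=\left\lfloor\frac{\log(8/\varepsilon)}{\log(1/(4\lambda))}\right\rfloor .$$

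*Algorithm 1 achieves this bound with $\theta=\zeta=1/2$ and $d=\lfloor\log_2(1/(2\lambda))\rfloor$.*

*Proof.* See Appendix A. ∎

### 3.3 A Matching Lower Bound

To show that each factor $(\kappa H)^2$ is needed, we use two hidden random walks of length $L$ with steps of size about $L^{-1/2}$. Their steps agree in many moments but differ in mean absolute size. The worst kernel turns this difference into a value gap of order $\kappa\sqrt L$, while telling the walks apart takes nearly $L$ observations. The endpoint of each walk then selects the type of the next one, so that both the gaps and the costs multiply.

**Theorem 3.4 (Lower Bound).** *For every $\delta\in(0,1)$ there is $c_\delta\in(0,1)$ with the following property. If the integers $L$ and $k\ge0$ satisfy $4\le L\le\min\{H,\kappa^{-2}\}$ and $20\varepsilon\le(c_\delta\kappa\sqrt L)^k$, then*

$$N(\varepsilon)\ge\frac{\big(c_\delta\,\kappa^2L^{2-\delta}\big)^k}{3200\,\varepsilon^2}.$$

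*This holds even over finite state spaces with known kernels. It also holds if $\mathcal Q_{s,a}$ is replaced by $\{q:\chi^2(q\|\widetilde p_{s,a})\le\kappa^2\}$ or by $\{q:\mathrm{KL}(q\|\widetilde p_{s,a})\le\mathrm{kl}(\frac{1+\kappa}2\|\frac12)\}$, where $\mathrm{kl}$ is the binary KL divergence.*

*Proof.* See Appendix B. ∎

Combining the two theorems gives our main result.

**Corollary 3.5.** *The following hold for the R-τ-contamination uncertainty set.*

*(i) Fix $u>1/2$ and $v>0$ such that $v/(u-\frac12)$ is not an integer, and let $k$ be its integer part. If $\kappa=H^{-u}$, $\varepsilon=H^{-v}$ and $H\to\infty$, then*

$$N(\varepsilon)=\varepsilon^{-2}\max\{1,\kappa H\}^{2k}H^{o(1)}.$$

*(ii) As $\lambda\to0$, uniformly over $H\ge4$,*

$$\Xi=(1+o(1))\max\Big\{2,\ \frac{\log H}{\log(1/\lambda)}\Big\}.$$

*(iii) Fix $\lambda\in(0,1/4)$. For all large $H$ and small $\varepsilon$, $N(\varepsilon)=H^{\Theta(\log(1/\varepsilon))}$, with constants and thresholds depending only on $\lambda$.*

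*Proof.* Take $L=\lfloor H\rfloor$ throughout.

(i) For large $H$, the integer in Theorem 3.3 equals $k$, and both $0$ and $k$ are admissible in Theorem 3.4. Use $0$ if $u\ge1$ and $k$ if $u<1$. Then let $\delta\to0$.

(ii) Put $\ell=\log(1/\lambda)$, so that $2\log(\kappa H)=\log H-2\ell$. Apply Theorem 3.4 with $k=0$ and with the largest admissible $k$. Together with Theorem 3.3, this gives

$$\max\Big\{2,\ 2+\frac{(1-\delta)\log H-2\ell+O_\delta(1)}{\ell+O_\delta(1)}\Big\}\le\Xi\le2+\delta+\frac{(\log H-2\ell)_++\log C_\delta}{\ell-\log4}.$$

Let $\ell\to\infty$ and then $\delta\to0$.

(iii) Take $\delta=1/2$. In both theorems $k$ can be taken of order $\log(1/\varepsilon)$. For large $H$, the base of the $k$-th power lies between $H^{1/4}$ and $H^2$. ∎

For example, let $\kappa=H^{-3/4}$. Up to factors $H^{o(1)}$, the cost is $\varepsilon^{-2}$ until $\varepsilon$ reaches $H^{-1/4}$. It then gains a factor $\sqrt H$ each time $\varepsilon$ passes another power of $H^{-1/4}$, and the exponent tends to $4$.

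With $R=1$ and $\kappa^2=1-\gamma$, Theorem 3.4 concerns the usual $\chi^2$-robust MDP of radius $1-\gamma$. It gives $N(\varepsilon)\ge H^{\Omega(\log(1/\varepsilon))}$ for large $H$ and small $\varepsilon$.

### 3.4 Large Uncertainty Sets

The contraction is lost when $\lambda\ge1$. We recover it by exchanging a long horizon for a higher accuracy on a short one.

**Theorem 3.6.** *For every $\kappa_0\in(0,1)$ there are $c,C>0$ such that, for all $\kappa\le\kappa_0$ and all $\gamma,R$,*

$$\Xi\le C(1+\kappa^2H)\log(2/\kappa).$$

*If also $\kappa^2H\ge1$, then $\Xi\ge c\,\big(\kappa^2H+\log(1/\kappa)\big)$.*

*Proof.* See Appendix C. ∎

The resulting exponents as $H\to\infty$ are as follows.

| Asymmetry $\kappa=1-2\tau$ | Exponent $\Xi$ |
|---|---|
| $H^{-u}$, $u\ge1$ | $2+o(1)$ |
| $H^{-u}$, $1/2<u<1$ | $2/(2u-1)+o(1)$ |
| $H^{-1/2}$ | $\Theta(\log H)$ |
| $H^{-u}$, $0<u<1/2$ | between $\Omega(H^{1-2u})$ and $O(H^{1-2u}\log H)$ |
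| constant in $(0,1)$ | $\Theta(H)$ |

### 3.5 Comparison with Related Sample-Based Frameworks

- **Sparse sampling.** Kearns et al. (2002) removed the dependence on the state space in non-robust planning, and Shazman et al. (2025) did so for total variation sets with a fail state. Their costs are superpolynomial in $1/\varepsilon$. The lower bound in Appendix C adapts the hidden-leaf argument of Kearns et al. It gives an exponent of order $\kappa^2H$ only, so it cannot detect the transition at $\kappa H=1$.
- **Multilevel methods.** Algorithm 1 uses the telescoping of Giles (2008) in the recursive form of E et al. (2019). The closest upper bound is that of Beck et al. (2023), who obtain polynomial cost for non-robust Bellman equations, with an exponent that may become arbitrarily large as the discount approaches one. Proposition 3.2 is a discrete form of the standard estimate for backward stochastic differential equations (Pardoux & Peng, 1990). The penalty in (3) parallels the $\kappa$-ignorance model of Chen & Epstein (2002).
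- **Nested simulation.** Syed & Wang (2023) treat a fixed number of nestings, and Goldberg & Chen (2018) expand optimal stopping values in nested corrections. Lower bounds are available for adaptive estimation of nested expectations (arXiv:2612.50848) and for Lipschitz control problems on a cube (Belomestny, 2026). Our question is how the cost of repeated nesting depends jointly on the radius and the horizon.
- **Lower-bound tools.** Moment matching against the absolute value comes from Lepski et al. (1999) and Cai & Low (2011). The coupling in Lemma B.1 is that of Maurer et al. (2007), used in the spirit of query composition theorems (Ben-David & Blais, 2020). The hidden-walk construction and the matching bounds are, to our knowledge, new.

## 4 Conclusion

We determined the rollout complexity of R-τ-robust policy evaluation up to $H^{o(1)}$ when $\kappa$ and $\varepsilon$ are inverse powers of $H$ with $\kappa\sqrt H\to0$, away from the jumps of the staircase. The asymmetrical penalty is enough to attain this complexity, and no learned critic or adversary can improve on it by a power of $H$ without structural assumptions. For $\kappa\sqrt H\ge1$ and $\tau$ bounded away from $0$, our bounds on the exponent differ by a factor of order at most $\log(2/\kappa)$. Closing that gap and optimizing over policies are not addressed here.

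## References

Beck, C., Jentzen, A., Kleinberg, K., and Kruse, T. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *arXiv:2303.03390*, 2023.

Bellini, F., Klar, B., Müller, A., and Rosazza Gianin, E. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54, 2014.

Belomestny, D. The cost of solving a discounted Bellman equation at one state. *arXiv:2612.24076*, 2026.

Ben-David, S. and Blais, E. A tight composition theorem for the randomized query complexity of partial functions. In *FOCS*, 2020.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

Chen, Z. and Epstein, L. Ambiguity, risk, and asset returns in continuous time. *Econometrica*, 70(4), 2002.

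Clavier, P., Rachelson, E., Le Pennec, E., and Geist, M. Bootstrapping expectiles in reinforcement learning. *arXiv:2406.04081*, 2024.

E, W., Hutzenthaler, M., Jentzen, A., and Kruse, T. On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. *Journal of Scientific Computing*, 79, 2019.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

Goldberg, D. A. and Chen, Y. Beating the curse of dimensionality in options pricing and optimal stopping. *arXiv:1807.02227*, 2018.

Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

Kearns, M., Mansour, Y., and Ng, A. Y. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

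Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Ma, X., Zhao, J., Chen, R., Liu, Z., and Ning, C. Bridging the sim-to-real gap with deep robust asymmetrical Q-learning. Manuscript.

Mandal, S., Murthy, Y., and Srikant, R. Finite-time convergence of single-trajectory chi-square robust Q-learning with linear function approximation. *arXiv:2510.01721*, 2025.

Maurer, U., Pietrzak, K., and Renner, R. Indistinguishability amplification. In *CRYPTO*, 2007.

Mihatsch, O. and Neuneier, R. Risk-sensitive reinforcement learning. *Machine Learning*, 49, 2002.

Pardoux, E. and Peng, S. Adapted solution of a backward stochastic differential equation. *Systems & Control Letters*, 14(1), 1990.

Shazman, T., Lev-Yehudi, I., Benchetrit, R., and Indelman, V. Online robust planning under model uncertainty: A sample-based approach. *arXiv:2509.10162*, 2025.

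Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., and Chi, Y. The curious price of distributional robustness in reinforcement learning with a generative model. In *NeurIPS*, 2023.

Syed, Y. and Wang, G. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*, 2023.

Where curvature matters in adaptive estimation of nested expectations. *arXiv:2612.50848*.

## A Proof of Theorem 3.3

We analyze Algorithm 1 for all admissible $\theta,\zeta,d$, because Appendix C needs the general case. Note that $\lambda\le\theta^d$.

**Accuracy.** We prove by induction on $j$ that

$$\|\mathrm{TD}_j-\nabla U^*\|\le\varepsilon_j.\tag{4}$$

For $j=0$ this is Proposition 3.2. Let $j\ge1$ and $J=\max\{j-d,0\}$. By the second identity in (3), the means of the levels telescope. Thus $\mathrm{VALUE}_j(z,\sigma)$ has mean $U_j(z)$, where

$$U_j=U^\circ-\kappa\,\mathcal G\big(\mathbb E|\mathrm{TD}_J|\big).$$

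Jensen's inequality and the induction hypothesis give $\big\|\mathbb E|\mathrm{TD}_J|-|\nabla U^*|\big\|\le\varepsilon_J\le\theta^{-d}\varepsilon_j$. By (3) and Proposition 3.2,

$$\max\big\{\|U_j-U^*\|_\infty,\ \|\nabla U_j-\nabla U^*\|\big\}\le\lambda\theta^{-d}\varepsilon_j\le(1-\zeta)\varepsilon_j.\tag{5}$$

Level $i$ averages $m_i$ independent copies of $\kappa H\mathbf 1\{M\ge1\}(|\mathrm{TD}_i|-|\mathrm{TD}_{i-1}|)(\omega_M)$. By (3), each copy has second moment at most

$$\kappa^2H\,\big\||\mathrm{TD}_i|-|\mathrm{TD}_{i-1}|\big\|^2\le\lambda^2(\varepsilon_i+\varepsilon_{i-1})^2\le4\varepsilon_{i+d-1}^2 .$$

The levels are independent, so at every node

$$\operatorname{Var}\mathrm{VALUE}_j(z,\sigma)\le\frac{\sigma^2}4+\sum_{l\ge1}\frac{\sigma^2}{4l^2}\le\sigma^2.\tag{6}$$

Since $\mathcal G1\le H$, we get $\|\mathrm{TD}_j-\nabla U_j\|\le2\sigma_j\sqrt H=\zeta\varepsilon_j$. Together with (5), this proves (4).

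By (5) and (6), the output has mean squared error at most $2\varepsilon_j^2\le2\varepsilon^2/9$. It therefore fails with probability less than $1/3$.

**Cost.** Let $B=1/(1-\lambda)$, and for $\delta>0$ put

$$A=\max\Big\{1,\ 578\,\zeta^{-2}H\theta^{2d-2}\sum_{l\ge1}l^2\theta^{\delta l}\Big\},\qquad W_j=4B^2\theta^{-\delta j}A^{\lfloor j/d\rfloor}.$$

We claim that $\mathrm{VALUE}_j(z,\sigma)$ uses at most $W_j/\sigma^2$ rollouts whenever $\sigma\le\varepsilon_j$.

Assume this for smaller indices. Then $\mathrm{TD}_i$ uses at most $8HW_i/(\zeta\varepsilon_i)^2$ rollouts, so one copy at level $i$ uses at most $17HW_i/(\zeta\varepsilon_i)^2$. Write $l=j-d-i+1$. Since $\sigma\le\varepsilon_{i+d-1}$, we have $m_i\le17l^2\varepsilon_{i+d-1}^2/\sigma^2$. Also $\lceil\sigma^{-2}\rceil\le2B^2/\sigma^2$. Hence $\sigma^2$ times the total cost is at most

$$2B^2+289\,\zeta^{-2}H\theta^{2d-2}\sum_{i=1}^{j-d}l^2W_i .$$

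Here $i\le j-l$ and $\lfloor i/d\rfloor\le\lfloor j/d\rfloor-1$, so $W_i\le\theta^{\delta l}W_j/A$. Each of the two terms is thus at most $W_j/2$, which proves the claim.

Consequently, the output uses at most

$$4\,\theta^{-(2+\delta)j}A^{\lfloor j/d\rfloor}\ \text{ rollouts, where }\ \theta^{-j}\le\frac{3B}{\theta\varepsilon}.\tag{7}$$

For the parameters in Theorem 3.3, we have $d\ge1$, $\lambda2^d\le1/2$, $2^{-d}<4\lambda$ and $2^j\le8/\varepsilon$. Since $H\lambda^2=(\kappa H)^2$, it follows that $A\le C_\delta\max\{1,\kappa H\}^2$ and $\lfloor j/d\rfloor\le k$. ∎

## B Proof of Theorem 3.4

Let $\rho(Y)$ be the smallest mean of $Y$ over $\mathcal Q$, for any of the three sets in the theorem. We use only these properties of $\rho$ on finitely valued variables.

- **(P1)** $\rho(Y)$ depends only on the law of $Y$, is monotone, and satisfies $\rho(a+bY)=a+b\rho(Y)$ for $b\ge0$. In particular, it is nonexpansive in the supremum norm.
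- **(P2)** $|\rho(Y)-\mathbb EY|\le2\kappa\|Y-a\|_\infty$ for every constant $a$.
- **(P3)** If $Y$ is uniform on $\{y,y'\}$, then $\rho(Y)=\frac12(y+y')-\frac\kappa2|y-y'|$.
- **(P4)** For a fixed list of values, $\rho$ is continuous at every positive probability vector. The map $p\mapsto\rho(\mathrm{Bernoulli}(p))$ is convex.

For the expectile, these follow from (1) and $\rho(\mathrm{Bernoulli}(p))=\tau p/(1-\tau-\kappa p)$. For the divergence balls, law invariance follows from Jensen's inequality. Property (P2) follows from the Cauchy–Schwarz and Pinsker inequalities, since both radii are at most $\kappa^2$. Property (P3) is the choice of radius. Property (P4) holds because joint convexity of the divergence makes $\rho$ convex in the probability vector.

### B.1 Tree Instances

The states are the vertices of a complete $D$-ary tree of depth $T$, and there is one action. The kernel $P$ stays in place. The kernel $\widetilde p$ moves to a uniform child and stays in place at a leaf. Internal vertices have reward $0$, and each leaf has an unknown reward bit.

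By (2), the value of a leaf is its bit, and the value of an internal vertex is $\beta$ times $\rho$ of its children's values. A rollout reveals at most one bit. It is therefore enough to bound the number of adaptive leaf queries.

A *gadget* is a pair of laws $\mu_0,\mu_1$ for the leaf bits, generated as follows. Vertices carry hidden labels from a finite set that does not depend on $D$. Under $\mu_b$ the root has label $b$, called its *type*. Given a vertex's label, its children receive i.i.d. labels. The label of a leaf determines its bit.

Let $v_b$ be the undiscounted root value obtained by applying $\rho$ backwards to the exact laws of the children. We call $v_1-v_0$ the *gap*. By Hoeffding's inequality and a union bound, with probability tending to one as $D\to\infty$, the label frequencies among the children of every vertex are within $D^{-1/4}$ of their means. Properties (P1) and (P4) then give

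$$V(\text{root})\to\beta^Tv_b\quad\text{in probability under }\mu_b.\tag{8}$$

A gadget has *leakage* $\alpha$ if, for every $D\ge2$, every deterministic query algorithm and each $b\in\{0,1\}$, the total variation distance between the transcripts under $\mu_0$ and $\mu_1$ is at most $\alpha\,\mathbb E_b[\text{number of queries}]$. By conditioning on the random seed, the same inequality holds for the output of a randomized algorithm.

To *compose* two gadgets, replace each leaf of the outer one by an independent copy of the inner one, whose type is that leaf's bit. By (P1), positive gaps multiply.

**Lemma B.1.** *Suppose that the inner gadget has leakage $\alpha$. Any algorithm for the composition can be simulated exactly by a randomized algorithm for the outer gadget. For every assignment of the outer bits, the expected number of queries of the simulation is at most $\alpha$ times that of the original. In particular, leakages multiply.*

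*Proof.* Consider one inner copy, of type $b$. For a history $h$ of queries and answers in this copy, let $\mu_b(h)$ be the probability that its bits agree with $h$. Let $\underline\mu(h)=\min\{\mu_0(h),\mu_1(h)\}$. If $hy$ denotes the extension of $h$ by the next query and the answer $y$, then $\sum_y\underline\mu(hy)\le\underline\mu(h)$.

The copy starts *closed*. While it is closed, answer $y$ with probability $\underline\mu(hy)/\underline\mu(h)$, which does not require knowing $b$. With the remaining probability, *open* the copy by querying the outer bit $b$. An open copy, including one just opened, answers $y$ with probability proportional to $\mu_b(hy)-\underline\mu(hy)$.

By induction, the history $h$ is produced with the copy closed with probability $\underline\mu(h)$, and with the copy open with probability $\mu_b(h)-\underline\mu(h)$. Indeed, the mass that is open when the next answer is due equals

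$$\mu_b(h)-\sum_y\underline\mu(hy)=\sum_y\big(\mu_b(hy)-\underline\mu(hy)\big).$$

Use independent seeds for different copies. The probability of a full transcript then factors over the copies, so the simulation is exact.

Now fix the outer bits, the algorithm's seed, and the seeds of all other copies. The interaction with the remaining copy is a deterministic query algorithm. This copy is opened with probability $1-\sum_h\underline\mu(h)$, summed over terminal histories. That is the total variation distance between the two transcripts, so it is at most $\alpha$ times the expected number of queries to this copy. Averaging and summing over the copies proves the lemma. ∎

### B.2 The Hidden Walk

Fix $m=\lceil3/\delta\rceil$. For $|j|\le m$, give the point $j/m$ the mass $2^{1-2m}\binom{2m}{m+j}$. Let $\nu_0$ consist of the odd $j$ and $\nu_1$ of the even $j$. We have

$$\sum_j(-1)^j\binom{2m}{m+j}e^{\mathrm ijt}=(2-2\cos t)^m,$$

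which vanishes to order $2m$ at $t=0$. Thus $\nu_0$ and $\nu_1$ are probability laws on $[-1,1]$ with equal moments of every order below $2m$. Fejér's identity $|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos jt}{1-\cos t}\,dt$ gives

$$\sum_j(-1)^j\binom{2m}{m+j}|j|=-\frac1{2\pi}\int_{-\pi}^\pi\frac{(2-2\cos t)^m}{1-\cos t}\,dt<0 .$$

Hence the mean absolute values $z_b=\mathbb E_{\nu_b}|Z|$ satisfy $z_0>z_1$.

The *walk gadget* has depth $2L+1$. It starts at position $X=0$ and performs $L$ rounds of two edges each. The first edge draws an amplitude $Z\sim\nu_b$. The second draws a fair sign $J$ and adds $ZJ/\sqrt L$ to $X$. A final edge draws the leaf bit from $\mathrm{Bernoulli}(\Phi(X))$. Here $\Phi$ is the standard normal distribution function, with density $\varphi$.

**Lemma B.2.** *There are $L_\delta$ and $c'_\delta>0$ such that the walk gadget has gap at least $c'_\delta\kappa\sqrt L$ whenever $L\ge L_\delta$ and $1/L\le\kappa\le1/\sqrt L$.*

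*Proof.* All implied constants in this proof are absolute. Let $f$ be increasing with $|f'|,|f''|\le1$. By (P3), applying $\rho$ over the sign to $f(x+ZJ/\sqrt L)$ gives

$$Y(Z)=\mathbb E_Jf(x+ZJ/\sqrt L)-\kappa|Z|f'(x)/\sqrt L+O(\kappa/L).$$

Since $\kappa\le1/\sqrt L$, we have $Y(Z)=f(x)+O(1/L)$. By (P2), $\rho(Y)=\mathbb EY+O(\kappa/L)$. Taylor's formula now shows that one round maps $f$ to

$$x\mapsto\mathbb Ef\Big(x+\frac{ZJ-\kappa z_b}{\sqrt L}\Big)+O(\kappa/L),\tag{9}$$

uniformly in $x$.

Let $S_t$ be a sum of $t$ independent copies of $ZJ/\sqrt L$. The functions $f_t(x)=\mathbb E_b\Phi(x+S_t-t\kappa z_b/\sqrt L)$ satisfy the assumptions on $f$. By (9), one round maps $f_t$ to $f_{t+1}+O(\kappa/L)$. By (P2), the final edge has value $f_0+O(\kappa)$. Nonexpansiveness gives

$$v_b=\mathbb E_b\Phi(S_L-\kappa\sqrt L\,z_b)+O(\kappa).$$

The first three moments of $ZJ$ do not depend on $b$. Replacing the $L$ summands one at a time and expanding to fourth order gives, uniformly in $a$,

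$$|\mathbb E_0\Phi(S_L-a)-\mathbb E_1\Phi(S_L-a)|=O(1/L)=O(\kappa).$$

Since $\mathbb ES_L^2\le1$, Chebyshev's inequality gives $\mathbb E\varphi(S_L-a)\ge\frac34\varphi(3)$ for $a\in[0,1]$. Therefore

$$v_1-v_0\ge\tfrac34\varphi(3)(z_0-z_1)\kappa\sqrt L-O(\kappa),$$

and the first term dominates for large $L$. ∎

**Lemma B.3.** *If $L^\delta\ge4$, the walk gadget has leakage $8L^{\delta-1}$.*

*Proof.* Let $n=\lfloor L^{1-\delta}\rfloor$. First consider a deterministic test that queries at most $n$ leaves. We may assume that it queries exactly $n$ distinct leaves. Generate the $j$-th answer as $\mathbf 1\{y_j>0\}$, where $y_j$ is the position of the queried leaf plus an independent standard normal variable.

Draw lists of $nL$ amplitudes and $nL$ signs in advance. Assign their entries to edges in the order in which the queried paths first use those edges. We change the law of the amplitudes from $\nu_0$ to $\nu_1$ one entry at a time.

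Condition on both lists except for one amplitude $w$. The position of the $j$-th queried leaf is $X_j+wI_j/\sqrt L$, where $X_j$ and $I_j\in\{0,\pm1\}$ are bounded functions of $y_1,\dots,y_{j-1}$ that do not depend on $w$. For a fixed set $E\subseteq\mathbb R^n$, the acceptance probability is

$$a(w)=\int_E\ \prod_{j=1}^n\varphi\big(y_j-X_j-wI_j/\sqrt L\big)\,dy .$$

This extends to an entire function of $w$. For real $w$ the integrand is a probability density on $\mathbb R^n$, and $|\varphi(t+\mathrm it')|=\varphi(t)e^{t'^2/2}$. Thus

$$|a(w)|\le\exp\big(n(\operatorname{Im}w)^2/(2L)\big).$$

Cauchy's estimate on the circle of radius $\sqrt{L/n}\ge2$ bounds the $l$-th Taylor coefficient of $a$ by $\sqrt e\,(n/L)^{l/2}$. The moments below order $2m$ agree, so

$$|\mathbb E_{\nu_0}a-\mathbb E_{\nu_1}a|\le2\sqrt e\sum_{l\ge2m}(n/L)^{l/2}\le7(n/L)^m\le7L^{-3}.$$

Summing over the $nL\le L^2$ entries, the advantage of the test is at most $7/L$.

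Now take any deterministic algorithm, and let $K$ be its number of queries. We may assume $K\ge1$. The total variation distance is $\sum_h(\mu_b(h)-\mu_{1-b}(h))_+$ over terminal histories. Histories of length at most $n$ contribute at most $7/L$, by the bound just proved. Longer ones contribute at most $\mathbb P_b(K>n)\le L^{\delta-1}\mathbb E_bK$. The sum is at most $8L^{\delta-1}\mathbb E_bK$. ∎

### B.3 Completion of the Proof

Enlarge $L_\delta$ so that Lemma B.3 applies for $L\ge L_\delta$, and take $c_\delta<1/L_\delta$. If $L<L_\delta$ or $\kappa L<1$, then $c_\delta\kappa^2L^{2-\delta}\le1$. The theorem then follows from its case $k=0$, which uses no walk gadget. For $k\ge1$ we may therefore use both lemmas.

Since $4\le L\le H$, we have $\beta\ge1/2$ and $\beta^{2L+1}\ge(1-1/H)^{3H}\ge1/64$. The discounted gap of one walk gadget is thus at least $g=c'_\delta\kappa\sqrt L/64$. Put

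$$\alpha=8L^{\delta-1},\qquad\eta=10\varepsilon/g^k.$$

If $c_\delta\le c'_\delta/64$, the hypothesis gives $\eta\le1/2$.

Compose $k$ walk gadgets. Above them, place a depth-one gadget whose bits are i.i.d. $\mathrm{Bernoulli}(\frac12+b\eta)$ under type $b$. By the convexity in (P4) and by (P3), its gap is at least

$$2\eta\,\rho(\mathrm{Bernoulli}(\tfrac12))=\eta(1-\kappa)\ge\eta/2,$$

where we used $\kappa\le L^{-1/2}\le1/2$. The two limiting root values in (8) therefore differ by at least $\eta g^k/4=2.5\,\varepsilon$.

For large $D$, an algorithm as in Definition 2.1 with $n$ rollouts distinguishes the two types with advantage at least $1/4$. By Lemma B.1, it yields a test for the top gadget with at most $\alpha^kn$ expected queries under either type. Each query contributes at most $\mathrm{kl}(\frac12+\eta\|\frac12)\le4\eta^2$ to the KL divergence. Pinsker's inequality gives $1/16\le2\eta^2\alpha^kn$, that is,

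$$n\ge\frac{(g^2/\alpha)^k}{3200\,\varepsilon^2}.$$

Finally, $g^2/\alpha\ge c_\delta\kappa^2L^{2-\delta}$ for sufficiently small $c_\delta$. ∎

## C Proof of Theorem 3.6

Constants in this appendix depend only on $\kappa_0$.

**Upper bound.** Let $H'=\kappa_0/\kappa^2$. First suppose $H\le H'$, so that $\lambda\le\kappa_0^{1/2}$. The parameters $d=1$, $\theta=\kappa_0^{1/4}$ and $\zeta=1-\theta$ are admissible. With $\delta=1$ we have $A\le CH$, and (7) gives

$$\Xi\le C\log(2H)\le C'\log(2/\kappa).\tag{10}$$

Section 3.1 and Appendix A use only three features of the rollout process:

- Payoffs lie in $[0,1]$.
- A further contaminated transition has the same probability from every state.
- The value is bounded, and is a one-step mean at states and a one-step expectile at pairs.

For $H>H'$, we construct another process with these features and horizon $H'$. Let $\beta'=1-1/H'$ and $q=\beta'/\beta\in(0,1)$. Let $T$ be the least integer with $\beta^{T+1}\le\varepsilon/2$.

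Attach to each node a counter $t$ that increases on entering a pair. Let $U^T$ be the robust value when all payoffs with $t>T$ are replaced by $0$. By nonexpansiveness, the largest error at states with counter $t\le T$ is at most $\beta$ times the largest error at counter $t+1$. Hence $|U^T(s_0,0)-V(s_0)|\le\beta^{T+1}\le\varepsilon/2$.

Modify the rollout in two ways. When it is about to enter a pair, let it do so with probability $q$, and otherwise stop with payoff $0$. At an ordinary stop, pay $q^{T-t}G\,\mathbf 1\{t\le T\}$.

The new process has continuation probability $\beta'$ and payoffs in $[0,1]$, and each of its rollouts is a prefix of a standard rollout. Its robust value is $q^{T-t}U^T(z,t)$. Indeed, at a state the survival factor $q$ compensates for the increase of the counter, and at a pair the expectile is positively homogeneous.

It therefore suffices to evaluate the new process to accuracy $q^T\varepsilon/2$. Since $\beta^T>\varepsilon/2$, this accuracy is at least $(\varepsilon/2)^{\log\beta'/\log\beta}$. Applying (10) to the new process gives

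$$\Xi\le C'\log(2/\kappa)\,\frac{\log(1/\beta')}{\log(1/\beta)}\le C''\kappa^2H\log(2/\kappa),$$

because $\log(1/\beta)\ge1/H$ and $\log(1/\beta')\le\kappa^2/(\kappa_0(1-\kappa_0))$.

**Lower bound.** Use the tree instance of Appendix B.1 with $D=2$, and identify the leaves with $\{0,1\}^T$. In the null instance all bits are $1$. In the alternative, choose a uniform string $w$, and give bit $0$ to the leaves that agree with $w$ in at least $(\frac12+\frac\kappa4)T$ coordinates.

The kernel that follows $w$ with probability $(1+\kappa)/2$ at each contaminated step is admissible. By Hoeffding's inequality, it reaches a zero with probability at least $1-e^{-\kappa^2T/8}$. For large $T$, the two root values thus differ by at least $\beta^T/2$.

On the other hand, any fixed leaf has bit $0$ with probability at most $e^{-\kappa^2T/8}$. A union bound along the algorithm's run on the null instance gives

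$$N(\beta^T/5)\ge e^{\kappa^2T/8}/3.$$

Since $N$ is monotone,

$$\Xi\ge\frac{\kappa^2}{8\log(1/\beta)}\ge\frac{\kappa^2(H-1)}8\ge\frac{1-\kappa_0^2}{8}\,\kappa^2H,$$

where the last step uses $\kappa^2H\ge1$.

For sufficiently small $\kappa$, Theorem 3.4 with $\delta=1/2$, $L=\lfloor\kappa^{-2}\rfloor$ and the largest admissible $k$ also gives $\Xi\ge c\log(1/\kappa)$. For the remaining $\kappa$, we have $\log(1/\kappa)=O(1)=O(\kappa^2H)$. Combining the two bounds proves the theorem. ∎
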